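# Masked Best Effort Voting: Fading Reduces Byzantine Attacks to White Noise in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning over the air (FLOA), the parameter server (PS) receives only a superposition, and it cannot stop a Byzantine worker from adding to it. The analysis of best effort voting (BEV) therefore requires the normal workers to have more total amplitude than the attackers. We show that this requirement disappears on Rayleigh fading channels. Our attackers collude, know all data and broadcasts, and see every normal transmission before choosing their own. They do not see the phases of the other workers' links or the private state of the PS. We give a protocol, masked BEV, that tolerates any minority of such attackers at any finite power advantage, without shared keys or trusted data. We also prove a lower bound for all protocols. Consider $U$ workers with i.i.d. data, an $L$-smooth nonconvex loss with initial gap $\Delta$, gradient variance $\sigma^2$, and ratio $a$ of jamming amplitude to signal amplitude. For long training runs and $\varepsilon\le\sigma/a$, the optimal number of rounds to reach gradient norm $\varepsilon$ has order
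$$
\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{U\varepsilon^4}+\frac{a^{2/3}L\Delta\sigma^{4/3}}{\varepsilon^{10/3}},
$$
up to at most a factor $O(\log^{2/3}U)$ in the last term. The attackers in the lower bound transmit only Gaussian noise. Against an optimal protocol, white noise is thus the strongest attack up to this factor. For non-i.i.d. data, masked BEV attains the error floor that is order-optimal for noiseless individual links.

## I. Introduction

FLOA lets all workers transmit their gradients at once, so that the channel computes the sum [2]. This saves bandwidth, but it rules out the usual defenses against Byzantine workers, which inspect individual gradients [3]–[5].

Fan, Wang, Huo and Tian [1] asked what the strongest attack on FLOA is and how normal workers should respond. They proposed BEV, in which workers transmit at full power instead of inverting their channels. They analyzed it against attackers that send negated gradients, assuming that the normal workers have the larger total amplitude, and left non-i.i.d. data open. Huang et al. [6] compute a geometric median over the air. Sifaou and Li [7] give separate slots to groups of workers. They prove convergence to a neighborhood of the optimum when there are more than twice as many slots as attackers and each attacker stays in its own slot. Yao et al. [8] combine clustering and reputation with a clean dataset at the PS. Lower bounds for over-the-air optimization are known for convex losses without attackers [9], [10]. These works do not determine what the best protocol can achieve against arbitrary power-limited attackers.

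On a point-to-point Gaussian channel, a secret random code makes a jammer no more harmful than white noise [11]. That argument does not carry over to FLOA. Coherent aggregation requires the workers to use a common code, and the attackers are among the workers. Moreover, an attacker that has been identified can still transmit. We show that the conclusion holds nevertheless. The contributions are as follows.

- We prove a lower bound for every protocol, allowing arbitrary coding, local queries and unlimited feedback (Theorem 1). It rests on a *gated chain*, a smooth function on which progress requires constant correlation with each hidden direction.
- We construct masked BEV and prove its convergence under every attack by fewer than half of the workers, whatever their power advantage (Theorem 2). The result covers non-i.i.d. data.
- We show that the bounds match for long runs, up to the logarithmic factor above (Theorem 3). We also show that neither the minority condition nor the secrecy of the phases can be dropped (Proposition 1).

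Several ingredients are borrowed. The use of a channel phase as a secret appears in [12]. Our identification of attackers adapts the hybrid argument of traitor tracing [13]. Related uses of tracing include insider jamming of broadcasts [14] and group testing under secure aggregation [15]. Random checks of workers appear in [16], and we learn aggregation weights by online gradient descent [17]. The gated chain modifies the constructions of Carmon et al. [18] and Arjevani et al. [19].

Section II presents the model and the protocol. Section III states the results, and Section IV concludes. The main proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

## II. System Model

### A. Federated Learning Model

There is one PS and there are $U$ workers. An unknown fixed set $\mathcal B$ of $N$ workers is Byzantine. The other $M=U-N$ workers form the normal set $\mathcal H$. Normal worker $i$ has a loss $F_i:\mathbb R^D\to\mathbb R$, and the objective is
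$$
F(\mathbf w)=\frac1M\sum_{i\in\mathcal H}F_i(\mathbf w).
$$
After $T$ rounds the PS outputs a model $\hat{\mathbf w}$. Its goal is to make $\mathbb E\|\nabla F(\hat{\mathbf w})\|$ small.

### B. Analog Aggregation Transmission Model

The channel coefficients $h_{i,t}\sim\mathcal{CN}(0,1)$ are independent across workers and rounds. Write $\mu=\mathbb E|h_{i,t}|=\sqrt\pi/2$.

In round $t$ the PS observes the coefficients and broadcasts a noiseless public message. Each normal worker may then evaluate one stochastic gradient at a point of its choice. Each worker transmits a vector $\mathbf x_{i,t}\in\mathbb C^D$, and the PS receives
$$
\mathbf y_t=\sum_{i=1}^U h_{i,t}\mathbf x_{i,t}+\mathbf z_t,\qquad \mathbf z_t\sim\mathcal{CN}\big(0,(z^2/D)\mathbf I\big).
$$
The power constraints hold surely in every round, rather than in expectation as in [1]:
$$
\|\mathbf x_{i,t}\|\le1\quad(i\in\mathcal H),\qquad \|\mathbf x_{i,t}\|\le\rho\quad(i\in\mathcal B).
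$$
Here $\rho\ge1$ is arbitrary. The relative strength $a$ of the jamming is defined by
$$
a^2=\frac{\rho^2N^2+z^2}{U^2}.
$$

The attackers collude and have unlimited computing power. They know the losses and the protocol. Up to and including the current round, they see all broadcasts, all samples and signals of the normal workers, all channel magnitudes, and their own channel coefficients. They learn about the phases of the normal links, the coins of the PS, and $\mathbf y_t$ only through the broadcasts. They may transmit in every round.

### C. The Proposed Masked Best Effort Voting Scheme

*1) Masking.* In a *masked round* the PS uses its private coins to choose signs $s_{i,t}\in\{\pm1\}$, and broadcasts the precoders
$$
\psi_{i,t}=s_{i,t}\,\overline{h_{i,t}}/|h_{i,t}|.
$$
A normal worker holding a real message $\mathbf m_i$ with $\|\mathbf m_i\|\le1$ transmits $\psi_{i,t}\mathbf m_i$. As in BEV, the magnitude is not inverted. Then
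$$
\operatorname{Re}\mathbf y_t=\sum_{i\in\mathcal H}s_{i,t}|h_{i,t}|\mathbf m_i+\mathbf e_t,
$$
where $\mathbf e_t$ contains the attack and the noise. It satisfies
$$
\|\mathbf e_t\|\le\bar e_t:=\rho\sum_{i\in\mathcal B}|h_{i,t}|+\|\mathbf z_t\|,\qquad \mathbb E\,\bar e_t^{\,2}\le2a^2U^2. \tag{1}
$$

**Lemma 1.** *Consider consecutive masked rounds in which the messages are fixed and only the precoders are broadcast. Given the preceding history, the attackers' view and the vectors $\mathbf e_t$ depend on the PS's coins only through the attackers' own signs.*

*Proof.* The phase of $h_{i,t}$ is uniform and independent of everything else. Hence, for every value of the coins, the variables $\psi_{i,t}$ with $i\in\mathcal H$ are independent and uniform on the circle. They are also independent of the magnitudes, the attackers' channels and the noise. The normal signals are functions of these variables and the messages. ∎

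*2) Polling.* With independent signs for all workers, the PS can read individual messages at a high cost.

**Lemma 2.** *Let $0<\nu<1/2$, and let each normal worker hold a vector $\mathbf u_i$ in the ball of radius $R$. There is a procedure of at most $C(U+a^2U^2)\ln^2(U/\nu)$ rounds that gives the PS vectors $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_U$ in this ball. Under every attack, conditionally on the preceding history,*
$$
\mathbb E\max_{i\in\mathcal H}\|\hat{\mathbf u}_i-\mathbf u_i\|\le3R\nu,\qquad
\mathbb E\max_{i\in\mathcal H}\|\hat{\mathbf u}_i-\mathbf u_i\|^2\le5R^2\nu .
$$
*The PS uses only fresh coins and what it observes during the procedure.*

The proof is in Appendix B. We call this procedure a *poll*.

To combine polled vectors $\mathbf p_1,\dots,\mathbf p_U$, we use a rule built from Krum [3] and nearest-neighbor mixing [5]. For each $l$, take the $M$ vectors nearest to $\mathbf p_l$, including itself. Choose the $l$ that minimizes their total squared distance to $\mathbf p_l$. The *robust mean* is the average of the $M$ vectors for this $l$.

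*3) Voting with hidden audits.* Let $\operatorname{clip}_R$ denote projection onto the ball of radius $R$. The parameters $K,B,\tau,G,q,\nu,\Theta,\alpha$ are set in Appendix B, and $q_0=q/(U+1)$.

The PS starts with the model $\mathbf w_1=\mathbf 0$, weights $\boldsymbol\lambda_1=(1,\dots,1)$, trusted set $\mathcal S_1=\{1,\dots,U\}$, and scores $Z_1=\dots=Z_U=0$. Iteration $k=1,\dots,K$ runs as follows.

1. The PS broadcasts $(\mathbf w_k,\boldsymbol\lambda_k,\mathcal S_k)$. It secretly draws $J_k$, which equals each of $0,\dots,U$ with probability $q_0$ and equals a symbol $*$ otherwise. The *cut* is $U$ if $J_k=*$, and is $J_k$ otherwise.

2. Over $B$ rounds, each normal worker averages $B$ stochastic gradients at $\mathbf w_k$. It applies $\operatorname{clip}_\tau$ to obtain its vote $\mathbf u_i$.

3. There follow $B$ masked rounds. In each, the PS draws independent uniform signs $\theta_t,\theta'_t$. It sets $s_{i,t}=\theta_t$ if $i\in\mathcal S_k$ and $i$ is at most the cut, and $s_{i,t}=\theta_t'$ otherwise. A normal worker uses the message $\lambda_{k,i}\mathbf u_i/\tau$ if $i\in\mathcal S_k$, and $\mathbf 0$ otherwise. The PS forms
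$$
\tilde{\mathbf d}=\frac{2\tau}{\mu UB}\sum_t\theta_t\operatorname{Re}\mathbf y_t,\qquad
\mathbf d=\operatorname{clip}_\tau\tilde{\mathbf d},\qquad
\bar h_i=\frac1{\mu B}\sum_t|h_{i,t}|.
$$

4. If $J_k=*$, the PS sets $\mathbf w_{k+1}=\mathbf w_k-\mathbf d/L$ and changes nothing else.

5. Otherwise the PS now announces an *audit*, without revealing the cut.

   (a) It polls the votes, obtaining $\hat{\mathbf u}_i$.

   (b) Each normal worker averages $U^2B$ fresh gradients at $\mathbf w_k$ and applies $\operatorname{clip}_G$. The PS polls these vectors and computes their robust mean $\hat{\mathbf g}$. It sets $\mathbf w_{k+1}=\mathbf w_k-\hat{\mathbf g}/L$ and $\hat\omega=\max\{1,\|\hat{\mathbf g}\|/\tau\}$.

   (c) It measures the part of $\tilde{\mathbf d}$ that the polled votes do not explain:
$$
\mathbf r=\tilde{\mathbf d}-\frac{2}{\mu UB}\sum_t\theta_t\sum_{i\in\mathcal S_k}s_{i,t}|h_{i,t}|\lambda_{k,i}\hat{\mathbf u}_i,\qquad
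\varphi_k=\hat\omega\min\{\|\mathbf r\|^2,4\tau^2\}.
$$
   It adds $\varphi_k(\mathbf 1\{J_k=j\}-\mathbf 1\{J_k=j-1\})$ to each score $Z_j$. Every $j$ with $Z_j>\Theta$ leaves the trusted set permanently.

   (d) If $J_k=U$, it updates $\boldsymbol\lambda_k$ by a gradient step of size $\alpha$, projected onto $[0,1]^U$, for the convex loss
$$
\ell_k(\boldsymbol\lambda)=\hat\omega\,\|\mathbf v(\boldsymbol\lambda)-\operatorname{clip}_\tau\hat{\mathbf g}\|^2,\qquad
\mathbf v(\boldsymbol\lambda)=\frac2U\sum_{i\in\mathcal S_k}\lambda_i\bar h_i\hat{\mathbf u}_i .
$$

The output is uniform over $\mathbf w_1,\dots,\mathbf w_K$. If more than $2qK$ audits would be needed, the PS stops and outputs $\mathbf 0$ instead.

The cut is what locates the attackers. At cut $0$ they do not know $\theta_t$, so their signal acts as noise. Moving the cut past a normal worker does not change their view. Any increase in unexplained signal between cuts $0$ and $U$ must therefore occur at an attacker's index. False votes that attackers openly declare are handled by the weights.

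## III. The Convergence Analysis

### A. Assumptions

**Assumption 1:** $\nabla F$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.

**Assumption 2:** Stochastic gradients use fresh independent samples. Those of worker $i$ at $\mathbf w$ have mean $\nabla F_i(\mathbf w)$ and mean squared error at most $\sigma^2$.

**Assumption 3:** $\frac1M\sum_{i\in\mathcal H}\|\nabla F_i(\mathbf w)-\nabla F(\mathbf w)\|^2\le\zeta^2$ for every $\mathbf w$.

For i.i.d. data, $\zeta=0$. We assume neither convexity nor bounded gradients. A protocol may depend on $U,N,D,\rho,z,L,\Delta,\sigma,\zeta$ and the target $\varepsilon>0$. Put
$$
\kappa=\sigma^2/\varepsilon^2,\qquad \chi=\zeta^2/\varepsilon^2 .
$$
Let $T^*(\varepsilon)$ be the least $T$ such that, in every dimension, some $T$-round protocol guarantees $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le\varepsilon$ for all instances and all attacks.

### B. The Strongest Byzantine Attacks

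In the *white-noise attack*, the attackers draw a common vector $\mathbf n_t\sim\mathcal{CN}(0,\mathbf I/(2D))$ in each round and transmit
$$
\mathbf x_{i,t}=\rho\,\frac{\overline{h_{i,t}}}{|h_{i,t}|}\,\mathbf n_t\,\mathbf 1\{\|\mathbf n_t\|\le1\},\qquad i\in\mathcal B .
$$
When $0<a^2\le\kappa$, define
$$
\Lambda=1+\frac{\ln U}{\ln(e\kappa/a^2)}\le1+\ln U .
$$

**Theorem 1.** *Let $N\ne1$, $0<a^2\le\kappa$ and $\varepsilon\le c\sqrt{L\Delta}$. Suppose that*
$$
T\le c\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\kappa U+\Big(\frac{a\kappa}{\Lambda}\Big)^{2/3}\Big).
$$
*Then there is a dimension $D$ in which every $T$-round protocol has $\mathbb E\|\nabla F(\hat{\mathbf w})\|>\varepsilon$ on some i.i.d. instance under the white-noise attack. This holds even if $\mathcal B$ and all channel coefficients are public.*

*Proof.* See Appendix A. ∎

*Remark 1.* The case $N=0$ gives a lower bound for nonconvex FLOA under receiver noise alone.

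### C. The Convergence of SGD with Masked BEV Transmission

**Theorem 2.** *Let $1\le N<U/2$, let $\rho\ge1$ be arbitrary, and let $\varepsilon\ge\zeta\sqrt{N/(U-2N)}$. In every dimension and under every attack, masked BEV achieves $\mathbb E\|\nabla F(\hat{\mathbf w})\|\le C\varepsilon$ within*
$$
C\Big(\frac{L\Delta}{\varepsilon^2}+U^{14}\Big)\Big(1+\frac\kappa U+(a\kappa)^{2/3}+a^2(1+\chi^2)\Big)
$$
*rounds.*

*Proof.* See Appendix B. ∎

*Remark 2.* In our notation, the convergence condition of [1] is $M>\rho N$, which a single strong attacker can violate. In Theorem 2, power affects only the running time. For fixed $\rho$ and $z$, the amortized cost of an iteration stays bounded as $U$ grows, even when almost half of the workers attack.

*Remark 3.* For i.i.d. data there is no error floor. For non-i.i.d. data the floor has order $\zeta\sqrt{N/(U-2N)}$, which is unavoidable even with noiseless individual links [4], [22].

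*Remark 4.* The exponent $2/3$ has a simple origin. Clipping a batch mean causes a bias of order $\sigma^2/(B\tau)$, so we need $\tau\gtrsim\sigma^2/(B\varepsilon)$. After $B$ masked repetitions, jamming leaves an error of order $a\tau/\sqrt B$. Making this at most $\varepsilon$ requires $B^3\gtrsim a^2\kappa^2$.

### D. The Optimal Rate

**Theorem 3.** *Let $\zeta=0$, $2\le N<U/2$, $a^2\le\kappa$ and $L\Delta/\varepsilon^2\ge CU^{14}$. Then*
$$
c\Big(1+\frac\kappa U+\Big(\frac{a\kappa}\Lambda\Big)^{2/3}\Big)\le\frac{\varepsilon^2}{L\Delta}\,T^*(\varepsilon)\le C\Big(1+\frac\kappa U+(a\kappa)^{2/3}\Big).
$$
*The lower bound already holds under the white-noise attack. If $\kappa/a^2\ge U^{\eta}$ for a fixed $\eta>0$, the two bounds agree up to a constant depending only on $\eta$.*

*Proof.* Apply Theorem 1, and apply Theorem 2 with target $\varepsilon/C$. The condition $a^2\le\kappa$ gives $a^2\le(a\kappa)^{2/3}$. Under the last hypothesis, $\Lambda\le1+1/\eta$. ∎

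*Remark 5.* The coefficient of $\varepsilon^{-4}$ has the attack-free order $1/U$. On individual links, the bounds in [4], [20] have coefficient of order $1/U+N/U$, and [21] obtains $1/U+(N/U)^2$ for bounded noise. The lower bound of [20] concerns methods built on a prescribed class of aggregators, so it does not apply here.

**Proposition 1.** *Let $\varepsilon<\sqrt{L\Delta/2}$, and let the data be i.i.d.*

*(i) If $U/2\le N<U$, no protocol reaches accuracy $\varepsilon$.*

*(ii) Suppose that $N<U/2$ and $\rho N\ge2M$, and that the attackers also see the current phases of the normal links. Then accuracy $\varepsilon$ requires at least $e^{cN}/4$ rounds.*

*Proof.* See Appendix C. ∎

## IV. Conclusion

On fading channels, whether FLOA can tolerate Byzantine workers depends on their number and not on their power. Over long runs with i.i.d. data, the best that a minority can do is essentially to transmit noise.

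The result has limitations. The start-up term $U^{14}$ makes Theorem 3 a statement about long-run cost, and we do not claim that the protocol is practical or that this exponent is optimal. We assume exact channel knowledge at the PS and a reliable downlink. Audits reveal individual gradients to the PS in a small fraction of the iterations. The optimal start-up cost and the necessity of the factor $\Lambda$ remain open.

## Appendix A: Proof of Theorem 1

Noise cannot hide a direction completely. In the chains of [18], [19], a query of large norm can exploit a weak correlation with the current direction to expose the next one. We add a gate that prevents this. Notation introduced in this appendix is local to it.

### 1. The gated chain

Fix a smooth nondecreasing function $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Put
$$
\Psi(x)=S(2x),\qquad E(x)=2S(4x)^2,\qquad \Upsilon(x)=2\pi+4\arctan x .
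$$
Let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal in $\mathbb R^D$. Write $w_j=\langle\mathbf v_j,\mathbf w\rangle$, $w_0=1$, and $r_j^2=\|\mathbf w\|^2-\sum_{i=1}^{j-2}w_i^2$. Let $R\ge1$ be a large absolute constant. For $1\le k\le n$ define
$$
Q_j=\Psi(w_{j-1})\Upsilon(w_j)\,S\Big(\frac{r_j^2}{R^2}\Big)\Big[1-S\Big(\sum_{i=j+1}^kE(w_i)\Big)\Big],\qquad 2\le j\le k,
$$
$$
W_k=\sum_{j=1}^k\Psi(w_{j-1})\Upsilon(w_j)-\sum_{j=2}^kQ_j,\qquad
f_k=\frac{\|\mathbf w\|^2}2-\Big[1-S\Big(\frac{\|\mathbf w\|^2}{R^2n}\Big)\Big]W_k .
$$

**Lemma 3.** *For a suitable $R$, the function $f_n$ has the following properties. Its gradient is $L_0$-Lipschitz for an absolute constant $L_0$. It satisfies $f_n(\mathbf 0)-\inf f_n\le4\pi n$. Finally, $\|\nabla f_n(\mathbf w)\|\ge1$ whenever $w_n<1$ or $\|\mathbf w\|>R\sqrt n$.*

*Proof.* In this proof $C$ is independent of $R$. Call $j\ge2$ *live* at $\mathbf w$ if
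$$
w_{j-1}>\tfrac12,\qquad r_j>R,\qquad \sum_{i>j}E(w_i)<2 .
$$
If $j$ is not live, then $Q_j$ and all its derivatives vanish at $\mathbf w$. If $j$ is live, then $w_i<1/2$ for every $i>j$. Hence at most two indices are live.

Each factor of $Q_j$ has value, gradient and Hessian bounded by $C$. For the third factor, this holds because $r_j$ is the norm of a projection of $\mathbf w$. For the fourth, use $(E')^2\le CE$ and note that the derivatives vanish unless $\sum_{i>j}E(w_i)\le2$.

The first sum in $W_n$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Therefore
$$
0\le W_n\le4\pi n,\qquad \|\nabla W_n\|\le C\sqrt n,\qquad \|\nabla^2W_n\|\le C .
$$
The cutoff multiplying $W_n$ has gradient norm at most $C/\sqrt n$ and Hessian norm at most $C/n$. The first two properties follow. We also get $\|\nabla f_n\|\ge(R-C)\sqrt n$ when $\|\mathbf w\|>R\sqrt n$.

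Now let $\|\mathbf w\|\le R\sqrt n$, so that $\nabla f_n=\mathbf w-\nabla W_n$. Suppose some $j$ is live. The partial derivatives of the first sum in $W_n$ vanish at all indices $i\ge j+2$. Projecting onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_{j-2}$ therefore gives $\|\nabla f_n\|\ge r_j-C\ge R-C$.

Suppose instead that no index is live and $w_n<1$. For the first $j$ with $w_j<1$ we have $\Psi(w_{j-1})=1$. Since $\Psi'\ge0$ and $\Upsilon\ge0$,
$$
\langle\nabla f_n,\mathbf v_j\rangle\le w_j-\frac4{1+w_j^2}\le-1 .
$$
Taking $R\ge C+1$ completes the proof. ∎

### 2. The oracle

Regard $f_k$ as a function of the separate variables $w_1,\dots,w_k,\|\mathbf w\|^2$. The chain rule gives
$$
\nabla f_k=c_0\mathbf w+\sum_{j=1}^kc_j\mathbf v_j,
$$
where the coefficients are functions of those variables. Let $j^*=\max\{0\le j\le k:w_j>1/4\}$. A live index $i$ satisfies $i\le j^*+1$, so $r_i$ does not involve any variable $w_j$ with $j\ge j^*$. It follows that $|c_j|\le C$ for $j\ge\max\{j^*,1\}$, and that $c_j=0$ for $j\ge j^*+2$.

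Split the $D$ coordinates into $m$ equal blocks, with projections $\Pi_1,\dots,\Pi_m$. At each query draw independent Bernoulli$(p)$ coins $\xi_1,\dots,\xi_m$, and return
$$
O_k(\mathbf w)=\nabla f_k(\mathbf w)+\sum_{b=1}^m\Big(\frac{\xi_b}p-1\Big)\Pi_b\sum_{j\ge\max\{j^*,1\}}c_j\mathbf v_j .
$$
This oracle is unbiased and has variance at most $C(1-p)/p$. It has two further properties.

**(O1)** Given the coins and $\mathbf v_1,\dots,\mathbf v_{k-1}$, the answer $O_k(\mathbf w)$ is determined by $\mathbf w$, the scalar $w_k$, and the blocks $\Pi_b\mathbf v_k$ with $\xi_b=1$. Indeed $j^*\le k$, so the term $c_k\mathbf v_k$ cancels in every other block.

**(O2)** Call $\mathbf w$ *$k$-revealing* if $\|\mathbf w\|^2<2R^2n$ and at least one of the following holds:

- (a) $w_j\ge1/4$ for some $j>k$;
- (b) $w_k\ge1/2$ and $r_{k+1}\le2R$.

If $k<n$ and $\mathbf w$ is not $k$-revealing, then $O_n(\mathbf w)=O_k(\mathbf w)$ for the same coins. To see this, note that both answers equal $\mathbf w$ when $\|\mathbf w\|^2\ge2R^2n$. Otherwise (a) and (b) both fail in a neighborhood. There $E(w_j)=0$ for $j>k$, and the terms of $W_n$ with index at least $k+2$ vanish. The chain term with index $k+1$ either vanishes together with $Q_{k+1}$ or is cancelled by it. Thus $W_n=W_k$ locally, and $j^*$ is the same for both.

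Choose the frame $\mathbf v_1,\dots,\mathbf v_n$ uniformly at random. Give every normal worker the loss
$$
F(\mathbf w)=\frac{16\varepsilon^2L_0}{L}\,f_n\Big(\frac{L\mathbf w}{4\varepsilon L_0}\Big),\qquad n=\Big\lfloor\frac{L\Delta}{64\pi L_0\varepsilon^2}\Big\rfloor\ge2,
$$
with the correspondingly scaled oracle $4\varepsilon O_n$. Assumptions 1–3 hold if $p=\min\{1,C_0/\kappa\}$ for a large absolute constant $C_0$. We work in unscaled coordinates. It suffices to show that $\|\nabla f_n(\hat{\mathbf w})\|\ge1$ with probability at least $1/3$.

### 3. Phases

We may assume that each normal worker makes a query in every round. Put $\gamma=1/(64R^2)$. Without the truncation in the attack, the sum of attack and noise is, given the channels, distributed as $\mathcal{CN}(0,(V_t/D)\mathbf I)$, where
$$
V_t=z^2+\frac{\rho^2}2\Big(\sum_{i\in\mathcal B}|h_{i,t}|\Big)^2 .
$$

We divide time into phases. Let $\mathcal I_t$ be the set of normal workers that have drawn a coin equal to $1$ in the current phase, up to and including round $t$. Put $H_t=\sum_{i\in\mathcal I_t}|h_{i,t}|$. The phase ends with the first round in which one of the following holds:

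- **(E1)** some normal worker has drawn more than $\gamma m$ ones in the phase;
- **(E2)** the sum of $H_t^2/V_t$ over the phase exceeds $\gamma/16$.

Phase lengths depend only on the coins and the channel magnitudes, and they are i.i.d.

The *ideal run* uses untruncated jamming and answers queries with $O_k$ during phase $k$. It stops after round $T$ or after phase $n-1$, whichever comes first.

**Lemma 4.** *With all other parameters fixed, the probability that the ideal run makes a $k$-revealing query in phase $k$, for some $k$, tends to $0$ as $D\to\infty$.*

*Proof.* Condition on all coins, channels and private randomness of the protocol. Fix a normal worker $i$ and a round $t$, which lies in some phase $k$. There are at most $UT$ such pairs, so it suffices to treat this one query.

The query does not depend on $\mathbf v_j$ for $j>k$. Given $\mathbf v_1,\dots,\mathbf v_k$, each such $\mathbf v_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the query is $k$-revealing through (a) with probability at most $32R^2n^2/(D-n)$.

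For (b), condition also on $\mathbf v_1,\dots,\mathbf v_{k-1}$ and on the earlier phases. Then $\mathbf v_k$ is uniform on the unit sphere of a space of dimension $D'=D-k+1$. Let $\mathbb P$ be the joint law of $\mathbf v_k$ and the channel outputs of phase $k$ before round $t$. Let $\mathbb Q$ be the corresponding law when, in each such round $t'$, the signals of the workers in $\mathcal I_{t'}$ are deleted from the channel.

Under $\mathbb Q$, the query can be computed by simulating the PS, worker $i$, and the workers that have drawn only zeros. By (O1), this requires only adaptive linear measurements of $\mathbf v_k$. There are at most $UT$ inner products with queries, including the query under study. By (E1), there are also at most $\gamma D$ coordinates. For large $D$ the total is at most $l=\lfloor2\gamma D'\rfloor$.

Orthonormalize the measurements within the $D'$-dimensional space, and pad their number to $l$. Given the outcomes so far, the unmeasured part of $\mathbf v_k$ is rotation invariant. The $l$ outcomes therefore have the law of $l$ coordinates of a uniform unit vector.

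In case (b), the sum of their squares is at least $w_k^2/r_{k+1}^2\ge4\gamma\ge2l/D'$. The squared norm of $l$ coordinates of a uniform unit vector in $\mathbb R^{D'}$ is at least $2l/D'$ with probability at most $e^{-l(1-\ln2)/2}$ [23, Lemma 2.2]. Hence $\mathbb Q(\text{b})\le e^{-\gamma D/4}$ for large $D$.

Given $\mathbf v_k$ and the previous outputs, the laws of $\mathbf y_{t'}$ under $\mathbb P$ and $\mathbb Q$ are complex Gaussian with covariance $(V_{t'}/D)\mathbf I$. Their means differ by at most $H_{t'}$ in norm. The conditional second moment of their likelihood ratio is thus at most $\exp(2DH_{t'}^2/V_{t'})$. The phase did not end before round $t$, so (E2) gives
$$
\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le e^{\gamma D/8}.
$$
By Cauchy–Schwarz, $\mathbb P(\text{b})\le e^{-\gamma D/16}$. ∎

Also $\mathbb P(\|\mathbf n_t\|>1)\to0$. By (O2) and Lemma 4, the real run therefore agrees with the ideal run, for as long as the latter lasts, with probability $1-o(1)$.

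The ideal run does not involve $\mathbf v_n$. The probability that it produces an output with $\|\hat{\mathbf w}\|\le R\sqrt n$ and $\hat w_n\ge1$ is thus at most $R^2n/(D-n)$. Lemma 3 now gives
$$
\mathbb P\big(\|\nabla f_n(\hat{\mathbf w})\|\ge1\big)\ge\mathbb P(\text{the first $n-1$ phases last at least $T$ rounds})-o(1).
$$

Suppose that a phase lasts more than $t_0$ rounds with probability at least $1/2$, where $t_0\ge0$ is an integer. With probability at least $1/2$, at least half of the first $n-1$ phases are that long. For a large multiple $D$ of $m$, the protocol then fails on some frame whenever
$$
T\le(n-1)(t_0+1)/2. \tag{2}
$$

### 4. The length of a phase

First take $m=1$. A phase then ends exactly at the first coin equal to $1$, so we may take $t_0=\lfloor1/(2Up)\rfloor$. This gives
$$
t_0+1\ge\max\{1,1/(2Up)\}\ge c(1+\kappa/U). \tag{3}
$$

Next take $m=\lceil6\Lambda/\gamma\rceil$ and $t_0=\lfloor c'(a\kappa/m)^{2/3}\rfloor$, where $c'$ is a small absolute constant. We may assume $Upt_0\ge1$, since otherwise the choice $m=1$ already gives a bound of this order.

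We have $pt_0\le C_0c'(a^2/\kappa)^{1/3}$. For small $c'$, the Chernoff bound shows that (E1) occurs within $t_0$ rounds with probability at most
$$
U\Big(\frac{ept_0}{\gamma}\Big)^{\gamma m}\le U\Big(\frac{e\kappa}{a^2}\Big)^{-\gamma m/3}\le U(eU)^{-2}<\frac14 .
$$

For (E2), let $t$ be one of the first $t_0$ rounds. The size of $\mathcal I_t$ is dominated by a binomial variable of mean $Umpt_0\ge1$. Hence $\mathbb EH_t^2\le\mathbb E|\mathcal I_t|^2\le2(Umpt_0)^2$. For $N\ge2$, the inequality of arithmetic and geometric means and Lyapunov's inequality give
$$
\mathbb E\Big(\sum_{i\in\mathcal B}|h_{i,t}|\Big)^{-2}\le\frac{(\mathbb E|h|^{-2/N})^N}{N^2}\le\frac{(\mathbb E|h|^{-1})^2}{N^2}=\frac\pi{N^2}.
$$
Thus $\mathbb E V_t^{-1}\le4\pi/(aU)^2$, and this also holds for $N=0$. Since $H_t$ and $V_t$ are independent,
$$
\mathbb E\sum_{t\le t_0}\frac{H_t^2}{V_t}\le\frac{8\pi m^2p^2t_0^3}{a^2}\le8\pi C_0^2(c')^3\le\frac\gamma{64}.
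$$
By Markov's inequality, (E2) occurs within $t_0$ rounds with probability at most $1/4$.

So (2) applies with $t_0+1\ge c(a\kappa/\Lambda)^{2/3}$. Taking the better of this bound and (3) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### 1. Proof of Lemma 2

By scaling, let $R=1$. First suppose the normal workers repeat messages $\mathbf m_i$ in masked rounds with independent uniform signs. By Lemma 1 and (1), for normal $i$ the vector $s_{i,t}\operatorname{Re}\mathbf y_t$ has conditional mean $\mu\mathbf m_i$ and conditional second moment at most $2U+4a^2U^2$.

Average over $C(U+a^2U^2)$ rounds and divide by $\mu$. Martingale differences are orthogonal, so the estimate is within $1/6$ of $\mathbf m_i$ with conditional probability at least $3/4$.

Repeat this $r$ times. By Azuma's inequality, more than half of the estimates are that accurate, except with probability $e^{-r/8}$. Following [25], choose the estimate that is the center of the smallest ball containing more than half of the estimates. This ball has radius at most $1/3$ and contains an accurate estimate. Its center is therefore within $1/2$ of $\mathbf m_i$.

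Now refine, starting from $\hat{\mathbf u}_i=\mathbf 0$. In stage $l=0,1,\dots$, the PS broadcasts the current estimates, and worker $i$ uses the message $\operatorname{clip}_1(2^l(\mathbf u_i-\hat{\mathbf u}_i))$. The PS adds $2^{-l}$ times the decoded vector to $\hat{\mathbf u}_i$. Each successful stage halves the error bound.

Use $\lceil\log_2(1/\nu)\rceil$ stages with $r=\lceil C\ln(U/\nu)\rceil$, and finally project all estimates onto the unit ball. All normal errors are at most $\nu$ with probability at least $1-\nu$, and they never exceed $2$. ∎

### 2. Parameters

Let $A$ be a large absolute integer. Until $A$ is fixed in Step 7, the constants $C$ do not depend on it. Set
$$
B=A^2\Big\lceil1+\frac\kappa U+(a\kappa)^{2/3}+a^2(1+\chi^2)\Big\rceil,\qquad \tau=A\varepsilon\Big(1+\chi+\frac\kappa B\Big),
$$
$$
q=\frac1{U^2\ln^2(2U)},\qquad \Omega=\frac8q,\qquad G=\Omega\tau,\qquad Y=\frac{\Omega\tau^2}{\varepsilon^2},\qquad \nu=\frac{\varepsilon^2}{100UG^2},
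$$
$$
K=\Big\lceil\frac{L\Delta}{\varepsilon^2}+A'U^{14}\Big\rceil,\qquad \Theta=\frac{q_0K\varepsilon^2}U,\qquad \alpha=\frac U{Y\varepsilon^2\sqrt{q_0K}} .
$$
Put $\delta^2=\zeta^2+\sigma^2/B$. The hypothesis on $\varepsilon$ gives $\chi\le U$. Since $\tau=A(\varepsilon+\delta^2/\varepsilon)$, we obtain
$$
\max\{A\varepsilon,\,2A\delta,\,A\delta^2/\varepsilon\}\le\tau\le3AU\varepsilon,\qquad \delta^2\le2U\varepsilon^2,\qquad \frac{a^2\tau^2}B\le6\varepsilon^2. \tag{4}
$$
Moreover, $Y\le72A^2U^4\ln^2(2U)$ and $1/q_0\le2U^3\ln^2(2U)$. We can therefore choose $A'$, depending only on $A$, so that
$$
q_0K\ge300\,U^2Y^2\ln(UY). \tag{5}
$$

Until the last step we analyze the protocol without the limit on audits. Let $\mathcal F_k$ be the entire history before iteration $k$, and write $\mathbb E_k^j=\mathbb E[\,\cdot\mid\mathcal F_k,J_k=j]$. In iteration $k$ put
$$
\mathbf g=\nabla F(\mathbf w_k),\qquad \bar{\mathbf g}=\operatorname{clip}_\tau\mathbf g,\qquad \bar\omega=\max\{1,\|\operatorname{clip}_G\mathbf g\|/\tau\},
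$$
$$
\beta=\varepsilon^2+\|\bar{\mathbf g}\|^2/A^2,\qquad b_k=\bar\omega\beta,\qquad \Phi_k=\|\mathbf g\|\min\{\|\mathbf g\|,\tau\}.
$$
Treating the cases $\|\mathbf g\|\le\tau$ and $\|\mathbf g\|>\tau$ separately gives
$$
\beta\le2\tau^2/A^2,\qquad \varepsilon^2\le b_k\le\varepsilon^2+2\Phi_k/A^2. \tag{6}
$$

We also need a bound on the clipping bias. If $\mathbb E\mathbf X=\mathbf g$, $\mathbb E\|\mathbf X-\mathbf g\|^2\le\delta^2$ and $R\ge\tau$, then
$$
\|\mathbb E\operatorname{clip}_R\mathbf X-\operatorname{clip}_R\mathbf g\|^2\le\beta. \tag{7}
$$
Indeed, if $\|\mathbf g\|\le R/2$, the bias is at most $\mathbb E(\|\mathbf X-\mathbf g\|-R/2)_+\le\delta^2/(2R)\le\varepsilon$. Otherwise, since clipping is nonexpansive, it is at most $\delta\le\tau/(2A)\le\|\bar{\mathbf g}\|/A$.

### 3. Accuracy of an audit

For a set $\mathcal X$ of indices, let $\bar{\mathbf p}_{\mathcal X}$ be the mean of the vectors $\mathbf p_i$, $i\in\mathcal X$. Let $V_{\mathcal X}$ be their mean squared distance to it. The robust mean satisfies
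$$
\|\hat{\mathbf g}-\bar{\mathbf p}_{\mathcal H}\|^2\le\frac{6N}{U-2N}V_{\mathcal H}. \tag{8}
$$
To prove this, let $\mathcal X$ be the selected set. The average of $\|\mathbf p_i-\mathbf p_l\|^2$ over $i,l\in\mathcal H$ is $2V_{\mathcal H}$, so $V_{\mathcal X}\le2V_{\mathcal H}$. The set $\mathcal I=\mathcal X\cap\mathcal H$ has at least $U-2N$ elements. Splitting the variance between $\mathcal I$ and $\mathcal X\setminus\mathcal I$ gives
$$
\|\bar{\mathbf p}_{\mathcal I}-\bar{\mathbf p}_{\mathcal X}\|^2\le\frac{|\mathcal X\setminus\mathcal I|}{|\mathcal I|}V_{\mathcal X}\le\frac N{U-2N}V_{\mathcal X}.
$$
The same inequality holds with $\mathcal H$ in place of $\mathcal X$. Now (8) follows from $(1+\sqrt2)^2\le6$.

Let $\mathcal G$ be the entire history up to the end of step 5(a). For normal $i$, write the vector polled in step 5(b) as $\mathbf p_i=\operatorname{clip}_G\nabla F_i(\mathbf w_k)+\boldsymbol\xi_i$. By Lemma 2,
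$$
\mathbb E[\|\boldsymbol\xi_i\|^2\mid\mathcal G]\le\frac{2\sigma^2}{U^2B}+10G^2\nu\le\frac{3\varepsilon^2}U .
$$
Hence $\mathbb E[V_{\mathcal H}\mid\mathcal G]\le2\zeta^2+6\varepsilon^2/U$.

Let $\eta=\|\hat{\mathbf g}-\operatorname{clip}_G\mathbf g\|$. Apply (8) together with the hypothesis on $\varepsilon$. Apply (7) to $\mathbf X=\nabla F_i(\mathbf w_k)$ with $i$ uniform in $\mathcal H$. This gives
$$
\mathbb E[\eta^2\mid\mathcal G]\le C\beta. \tag{9}
$$
We have $|\hat\omega-\bar\omega|\le\eta/\tau$ and $\|\operatorname{clip}_\tau\hat{\mathbf g}-\bar{\mathbf g}\|\le\min\{\eta,2\tau\}$. In particular, $\hat\omega\|\operatorname{clip}_\tau\hat{\mathbf g}-\bar{\mathbf g}\|^2\le3\bar\omega\eta^2$. For large $A$, (6) and (9) therefore imply
$$
\frac{\bar\omega}2\le\mathbb E[\hat\omega\mid\mathcal G]\le2\bar\omega,\qquad
\mathbb E\big[\hat\omega\|\operatorname{clip}_\tau\hat{\mathbf g}-\bar{\mathbf g}\|^2\mid\mathcal G\big]\le Cb_k. \tag{10}
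$$
Finally, $\hat\omega\le\Omega$ always, so $0\le\varphi_k\le4Y\varepsilon^2$.

### 4. The unexplained signal

**Lemma 5.** *In every iteration:*

1. $\mathbb E_k^0\varphi_k\le Cb_k$;
2. $|\mathbb E_k^j\varphi_k-\mathbb E_k^{j-1}\varphi_k|\le\varepsilon^2/(2U)$ *for* $j\in\mathcal H$;
3. $\mathbb E_k^j\varphi_k=\mathbb E_k^{j-1}\varphi_k$ *for* $j\notin\mathcal S_k$.

*Proof.* Define
$$
\mathbf r^\circ=\frac2{\mu UB}\sum_t\theta_t\mathbf X_t,\qquad
\mathbf X_t=\tau\mathbf e_t-\sum_{i\in\mathcal S_k\cap\mathcal B}s_{i,t}|h_{i,t}|\lambda_{k,i}\hat{\mathbf u}_i .
$$
Let $\varphi^\circ$ be $\varphi_k$ with $\mathbf r^\circ$ in place of $\mathbf r$. The difference between the two residuals comes only from polling errors:
$$
\|\mathbf r-\mathbf r^\circ\|\le\frac2U\sum_{i\in\mathcal H}\bar h_i\|\mathbf u_i-\hat{\mathbf u}_i\|.
$$
By Lemma 2, its expectation is at most $6\tau\nu$. The map $\mathbf r\mapsto\min\{\|\mathbf r\|^2,4\tau^2\}$ is $4\tau$-Lipschitz. Hence, at every cut $j$,
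$$
\mathbb E_k^j|\varphi_k-\varphi^\circ|\le24\Omega\tau^2\nu\le\frac{\varepsilon^2}{4U}. \tag{11}
$$

The polls use neither the secret coins nor the channel outputs of step 3. By Lemma 1, the variables $(\mathbf X_t)_t$ and $\hat\omega$ thus depend on the cut and on $(\theta_t,\theta_t')_t$ only through the attackers' signs in step 3.

If $j$ is normal, those signs are the same functions of $(\theta_t,\theta_t')_t$ at cuts $j-1$ and $j$. So $\varphi^\circ$ has the same law at both cuts, and (11) proves part 2.

At cut $0$, every attacker has the sign $\theta'_t$. The signs $\theta_t$ are then independent of $((\mathbf X_t)_t,\hat\omega)$, and the cross terms vanish. Each $\mathbf X_t$ is $\mathcal G$-measurable, and $\|\mathbf X_t\|\le2\tau\bar e_t$ because $\rho\ge1$. By (1), (4) and (10),
$$
\mathbb E_k^0\varphi^\circ\le\frac{C}{U^2B^2}\sum_t\mathbb E_k^0\big[\hat\omega\|\mathbf X_t\|^2\big]\le C\bar\omega\,\frac{a^2\tau^2}B\le Cb_k .
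$$
Together with (11), this proves part 1. Part 3 holds because the two cuts assign identical signs to all workers. ∎

Consider the score of a normal worker. By part 2, the conditional means of its increments sum to at most $\Theta/2$ over any initial segment. The remaining martingale has increments at most $8Y\varepsilon^2$ and total conditional variance at most $32q_0KY^2\varepsilon^4$.

Freedman's inequality [24] states that a martingale starting at $0$, with increments at most $b$ and total conditional variance at most $V$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2bx/3))$. Take $x=\Theta/2$ and use (5). We obtain
$$
\mathbb P(\text{some normal worker is ever removed})\le U\exp\Big(-\frac{q_0K}{300U^2Y^2}\Big)\le\frac1Y. \tag{12}
$$

Every score is at most $\Theta+4Y\varepsilon^2$ up to and including the iteration in which its worker is removed. By part 3, its later increments have conditional mean zero. Hence every final score has expectation at most $\Theta+4Y\varepsilon^2$. The sum of the scores telescopes:
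$$
\sum_{j=1}^UZ_j=\sum_k\varphi_k\big(\mathbf 1\{J_k=U\}-\mathbf 1\{J_k=0\}\big).
$$
Take expectations and divide by $q_0$. Part 1, (5) and (6) then give
$$
\mathbb E\sum_k\mathbb E_k^U\varphi_k\le\mathbb E\sum_k\mathbb E_k^0\varphi_k+2K\varepsilon^2\le C\,\mathbb E\sum_kb_k. \tag{13}
$$

### 5. The declared votes

Let $\lambda_i^*=U/(2M)$ for $i\in\mathcal H$, and $\lambda_i^*=0$ otherwise. Since $M>U/2$, we have $\boldsymbol\lambda^*\in[0,1]^U$. Suppose $\mathcal H\subseteq\mathcal S_k$. Then $\mathbf v(\boldsymbol\lambda^*)=\frac1M\sum_{i\in\mathcal H}\bar h_i\hat{\mathbf u}_i$.

Replacing $\hat{\mathbf u}_i$ by $\mathbf u_i$ changes this vector by at most $C\tau^2\nu\le C\varepsilon^2$ in mean square. Given $\mathcal F_k$, all the $\bar h_i$ and $\mathbf u_i$ are independent, with $\mathbb E\bar h_i=1$ and $\operatorname{Var}\bar h_i\le1/B$. By (4), the variance of $\frac1M\sum_{i\in\mathcal H}\bar h_i\mathbf u_i$ is at most
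$$
\frac{\sigma^2}{BM}+\frac{2(\|\bar{\mathbf g}\|^2+\delta^2)}{BM}\le C\beta .
$$
Its squared bias relative to $\bar{\mathbf g}$ is at most $\beta$. This follows from (7), applied to the batch mean of a uniformly chosen normal worker.

With (10), we conclude that $\mathbb E_k^U\ell_k(\boldsymbol\lambda^*)\le Cb_k$ when $\mathcal H\subseteq\mathcal S_k$. In all cases $\mathbb E_k^U\ell_k(\boldsymbol\lambda^*)\le CY\varepsilon^2$. So (12) gives
$$
\mathbb E\sum_k\mathbb E_k^U\ell_k(\boldsymbol\lambda^*)\le C\,\mathbb E\sum_kb_k .
$$

For any sequence of convex losses, projected online gradient descent on $[0,1]^U$ satisfies [17]
$$
\sum_{k:J_k=U}\big(\ell_k(\boldsymbol\lambda_k)-\ell_k(\boldsymbol\lambda^*)\big)\le\frac U{2\alpha}+\frac\alpha2\sum_{k:J_k=U}\|\nabla\ell_k(\boldsymbol\lambda_k)\|^2 .
$$
Direct differentiation gives
$$
\|\nabla\ell_k\|^2\le\frac{16Y^2\varepsilon^4}{U^2}\Big(1+\frac2U\sum_i\bar h_i\Big)^2\sum_i\bar h_i^2 .
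$$
Since $\mathbb E\bar h_i^4\le C$, the right side has expectation at most $CY^2\varepsilon^4/U$. By (5), the expected regret is at most $CY\varepsilon^2\sqrt{q_0K}\le Cq_0K\varepsilon^2$. Dividing by $q_0$ yields
$$
\mathbb E\sum_k\mathbb E_k^U\ell_k(\boldsymbol\lambda_k)\le C\,\mathbb E\sum_kb_k. \tag{14}
$$

### 6. Unaudited iterations

An audit is announced only after the voting. So $\mathbf d$ has the same conditional law under $J_k=*$ as under $J_k=U$. In the latter case $\tilde{\mathbf d}=\mathbf v(\boldsymbol\lambda_k)+\mathbf r$, and hence
$$
\|\mathbf d-\operatorname{clip}_\tau\hat{\mathbf g}\|\le\|\mathbf v(\boldsymbol\lambda_k)-\operatorname{clip}_\tau\hat{\mathbf g}\|+\min\{\|\mathbf r\|,2\tau\}.
$$
Put $\mathcal E_k=\bar\omega\,\mathbb E_k^*\|\mathbf d-\bar{\mathbf g}\|^2$. Since $\mathbf d$ is $\mathcal G$-measurable, (10) gives
$$
\mathcal E_k\le2\,\mathbb E_k^U\big[\hat\omega\|\mathbf d-\bar{\mathbf g}\|^2\big]\le6\,\mathbb E_k^U\big[\ell_k(\boldsymbol\lambda_k)+\varphi_k\big]+Cb_k .
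$$
By (13) and (14),
$$
\mathbb E\sum_k\mathcal E_k\le C\,\mathbb E\sum_kb_k. \tag{15}
$$

### 7. Descent and the number of rounds

For $R>0$, write $\mathbf g_R=\operatorname{clip}_R\mathbf g$ and $\omega_R=\max\{1,\|\mathbf g\|/R\}$, so that $\mathbf g=\omega_R\mathbf g_R$. By smoothness, every vector $\mathbf x$ satisfies
$$
2L\big(F(\mathbf w_k)-F(\mathbf w_k-\mathbf x/L)\big)\ge2\langle\mathbf g,\mathbf x\rangle-\|\mathbf x\|^2\ge\omega_R\big(\|\mathbf g_R\|^2-\|\mathbf x-\mathbf g_R\|^2\big). \tag{16}
$$
We use (16) with $R=\tau$ in unaudited iterations and with $R=G$ in audits.

If $\|\mathbf g\|\le G$, then $\omega_\tau=\bar\omega$. The right side of (16) has conditional mean $\Phi_k-\mathcal E_k$ in an unaudited iteration. By (9), it has conditional mean at least $\Phi_k-Cb_k$ in an audit.

If $\|\mathbf g\|>G$, then $\|\mathbf d-\bar{\mathbf g}\|\le2\tau$ shows that an unaudited iteration contributes at least $-3\Phi_k$. For large $A$, (6) and (9) show that an audit contributes at least $\|\mathbf g\|G/2=\Omega\Phi_k/2$ in mean. Audits have probability $q=8/\Omega$, so the net contribution is at least $\Phi_k$.

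In both cases,
$$
2L\,\mathbb E[F(\mathbf w_k)-F(\mathbf w_{k+1})\mid\mathcal F_k]\ge\Phi_k-\mathcal E_k-Cb_k .
$$
All expectations are finite because the steps are bounded. Sum over $k$ and use (6) and (15):
$$
\mathbb E\sum_k\Phi_k\le2L\Delta+CK\varepsilon^2+\frac C{A^2}\,\mathbb E\sum_k\Phi_k .
$$
Now fix $A$ large enough for the earlier steps and for $C/A^2\le1/2$. Since $K\ge L\Delta/\varepsilon^2$, we get $\frac1K\mathbb E\sum_k\Phi_k\le C\varepsilon^2$. Also $\|\nabla F(\mathbf w_k)\|\le\varepsilon+\Phi_k/\varepsilon$. A uniformly chosen iterate therefore has expected gradient norm at most $C\varepsilon$.

The limit of $2qK$ audits is exceeded with probability at most $e^{-qK/3}\le e^{-\sqrt K/3}$, since (5) implies $K\ge q^{-2}$. In that event the output has gradient norm at most $\sqrt{2L\Delta}\le\varepsilon\sqrt{2K}$. Imposing the limit thus adds at most $C\varepsilon$ to the expectation.

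Finally, $\ln(U/\nu)\le C\ln(2U)$ and $a^2\le B$. One audit therefore takes at most
$$
U^2B+C(U+a^2U^2)\ln^2(U/\nu)\le CB/q
$$
rounds. The total number of rounds is at most $2BK+2qK\cdot CB/q\le CBK$. ∎

## Appendix C: Proof of Proposition 1

Fix a unit vector $\mathbf v$. Use exact gradients of the two losses
$$
F_\pm(\mathbf w)=\frac L2\Big\|\mathbf w\mp\sqrt{2\Delta/L}\,\mathbf v\Big\|^2 .
$$
At every point, $\|\nabla F_+\|+\|\nabla F_-\|\ge2\sqrt{2L\Delta}$. Suppose the two runs can be coupled so that the PS has the same view with probability at least $1/2$. Then one of the expected gradient norms is at least $\sqrt{L\Delta/2}$.

For (i), choose two disjoint sets of $M$ workers. The first runs the protocol on $F_+$, the second runs it on $F_-$, and all other workers are silent. Either set could be the normal set, and the view of the PS is the same in both cases.

For (ii), each attacker $j$ transmits
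$$
\mathbf x_{j,t}=-\frac{\overline{h_{j,t}}}{|h_{j,t}|}\cdot\frac{\sum_{i\in\mathcal H}h_{i,t}\mathbf x_{i,t}}{\sum_{i\in\mathcal B}|h_{i,t}|}
$$
whenever $\sum_{i\in\mathcal H}|h_{i,t}|\le\rho\sum_{i\in\mathcal B}|h_{i,t}|$. This respects the power constraint and cancels all normal signals.

Since $\rho N\ge2M$, the condition holds if the first sum is at most $\frac32\mu M$ and the second is at least $\frac34\mu N$. By Chernoff bounds, it fails with probability at most $2e^{-cN}$ in each round. If $T\le e^{cN}/4$, then with probability at least $1/2$ the PS receives only the noise in both runs. ∎
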